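# A Planar Stochastic Control Problem with Conjugate Duality and No Convex Model

Claude

*Autonomous unpublished manuscript*

## Introduction

In [3], Bismut associates a dual problem of control with a problem whose cost is jointly convex in the state, the drift and the diffusion coefficient $H$. The law of a controlled diffusion depends on $H$ only through $HH^T$. A problem which is not convex as given may therefore become convex after a change of square root, or after the adjunction of Brownian motions or of state variables. One may hope that every problem with a conjugate duality is reached in this way, at least approximately. This paper shows that this is false.

We consider the system $dx=u^{1/2}dw$, whose covariance $u$ is chosen in a compact convex set $U$, with a terminal cost. We construct a set $U$ of $2\times2$ matrices with the following properties.

(a) For every convex terminal cost with quadratic growth from above and below, the value function is convex, and its conjugate is given by the value function of an explicit dual problem of control.

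(b) No convex problem reproduces the values for all positive definite quadratic terminal costs, even within a constant factor.

In (b), the convex problem may have any probability space, filtration and number of state variables. We require only that the terminal state be an affine function of the decision, that the remaining cost be convex, and that the same problem serve for all the terminal costs. For the nondegenerate sets $U+\varepsilon I$, (a) still holds, and every such convex problem loses a factor at least of order $\log\log(1/\varepsilon)$. The dimension is the least possible: on the line, every system of this form is equivalent to a convex one.

Property (a) comes from the convexity of the Bellman operator as a function of the inverse of the Hessian. This is the condition used by Alvarez, Lasry and Lions [1] to obtain convex solutions. Andrews [2] studies operators which are concave and satisfy it, and notes the link with the Legendre transform. Lions and Musiela [8] characterize the propagation of convexity. Jourdain and Pagès [5] study it by coupling Gaussian increments, and the pairing of diffusion coefficients by the trace norm is used for martingale transport in [10]. Section 2 derives what we need from these ideas and from Krylov's regularization of value functions [7]; we claim no novelty for that method.

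The contribution is the example and the lower bound, in Sections 3 and 4. We know of no earlier result showing that such operators can be arbitrarily far from those of convex problems. The accumulation of a loss along a tree is an idea from the theory of embeddings into Hilbert space, as in [4]. The standard facts on controlled diffusions which we use are in [6].

## 1. Notations

$w$ is an $n$-dimensional Brownian motion. Controls are progressively measurable for its completed filtration. The horizon is $1$. As in [3], $L_{22}$ is the space of square-integrable processes of this kind with matrix values, here $n\times n$.

For symmetric matrices, $P>0$ and $P\ge0$ mean positive definite and positive semidefinite. We put $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|A\|_1$ is the sum of the singular values of $A$. For $n\times n$ matrices one has (see [9])
$$
\|A^TB\|_1=\max_{O\text{ orthogonal}}\langle A,BO\rangle
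=\tfrac12\inf_{Q>0}\{\operatorname{tr}(AA^TQ^{-1})+\operatorname{tr}(BB^TQ)\}. \tag{1.1}
$$
For invertible $A,B$, the infimum is attained when $QBB^TQ=AA^T$.

$\mathscr G$ is the set of convex functions $g$ on $R^n$ such that, for some $a,a'>0$,
$$
a|x|^2-a'\le g(x)\le a'(1+|x|^2). \tag{1.2}
$$
It is stable under the conjugation $g\mapsto g^*$.

A function $G$ on the positive definite matrices is *inverse convex* if $Q\mapsto G(Q^{-1})$ is convex. This property is called inverse concavity in [2]. For a nonempty compact convex set $\Gamma\subset R^n$, put
$$
G_\Gamma(P)=\min_{h\in\Gamma}\langle Ph,h\rangle. \tag{1.3}
$$
This function is concave. It is $C^1$, with gradient $hh^T$, where $h$ is the unique minimizer. It is inverse convex, because $\langle Q^{-1}h,h\rangle$ is jointly convex in $(h,Q)$.

## 2. The Problem of Control

### A. *The Problem and Its Dual*

Let $U$ be a nonempty compact convex set of positive semidefinite $n\times n$ matrices. Put
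$$
G(P)=\min_{u\in U}\operatorname{tr}(uP),\qquad M(H')=-\min_{u\in U}\|u^{1/2}H'\|_1. \tag{2.1}
$$

**Definition II-1.** For $g\in\mathscr G$, the values of the problem of control and of its dual are
$$
J_g(x)=\inf_{u}\,E\,g\Big(x+\int_0^1u_t^{1/2}\,dw_t\Big), \tag{2.2}
$$
$$
J'_g(p)=\inf_{H'\in L_{22}}E\Big\{\int_0^1M(H'_t)\,dt+g^*\Big(-p-\int_0^1H'_t\,dw_t\Big)\Big\}, \tag{2.3}
$$
where $u$ runs over the controls with values in $U$.

For $g(x)=\langle Px,x\rangle$, we have $J_g(0)=G(P)$. The dual of [3] has the form (2.3), with the larger integrand $\max_{u\in U}\langle u^{1/2},H'\rangle$ in place of $M$.

**Assumption II-1.** *$G$ is inverse convex.*

**Proposition II-1.** *Under Assumption II-1, the following hold.*

(a) *If $P>0$ and $u\in U$ attains $G(P)$, then $M(Pu^{1/2})\le-G(P)$.*

(b) *For $u_1,u_2\in U$, there are jointly Gaussian centered vectors $Z_1,Z_2$ with covariances $u_1,u_2$, and $\bar u\in U$, such that $\bar u\le\operatorname{Cov}((Z_1+Z_2)/2)$.*

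*Proof.* (a) The convex function $G(Q^{-1})$ lies below the smooth function $\operatorname{tr}(uQ^{-1})$ and touches it at $P^{-1}$. Its subgradient there is therefore $-PuP$. For $u'\in U$ and $Q>0$,
$$
\operatorname{tr}(u'Q^{-1})\ge G(Q^{-1})\ge2G(P)-\operatorname{tr}(PuPQ).
$$
By (1.1), $\|u'^{1/2}Pu^{1/2}\|_1\ge G(P)$.

(b) The possible covariances of $(Z_1+Z_2)/2$ form a compact convex set $\mathscr K$. By separation, it suffices to prove that $G(P)\le\max_{K\in\mathscr K}\operatorname{tr}(PK)$ for every $P>0$. A linear change of coordinates reduces this to $P=I$.

For $Q>0$, the matrices $2(I+Q^{-1})^{-1}$ and $2(I+Q)^{-1}$ have mean $I$. Hence
$$
G(I)\le\tfrac14\{\operatorname{tr}u_1(I+Q^{-1})+\operatorname{tr}u_2(I+Q)\}.
$$
By (1.1), the infimum of the right side is $E|(Z_1+Z_2)/2|^2$, where $Z_1=u_1^{1/2}w_1$ and $Z_2=u_2^{1/2}Ow_1$ for a suitable orthogonal $O$. ∎

**Proposition II-2.** *Under Assumption II-1, for every $g\in\mathscr G$, the function $J_g$ is convex and $J'_g(p)=J_g^*(-p)$ for all $p$. In particular,*
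$$
J_g(x)=-\inf_p\{\langle x,p\rangle+J'_g(p)\}.
$$

*Proof.* The costs in (2.2) and (2.3) are continuous in $u^{1/2}$ and $H'$ for the norm of $L_{22}$. We may thus use controls which are constant on the intervals of a dyadic grid.

*Convexity.* On a grid of step $h$, backward induction gives the value by iteration of
$$
S_hf(x)=\min_{u\in U}Ef(x+u^{1/2}w_h).
$$
Let $f$ be convex with at most quadratic growth, and let $u_1,u_2$ be optimal at $x_1,x_2$. Proposition II-1(b) and Jensen's inequality give
$$
S_hf\Big(\frac{x_1+x_2}2\Big)\le Ef\Big(\frac{x_1+x_2}2+\sqrt h\,\frac{Z_1+Z_2}2\Big)\le\frac{S_hf(x_1)+S_hf(x_2)}2.
$$
So $S_h$ preserves convexity, and the value is convex for every such terminal cost and every horizon.

*The inequality $J'_g(p)\ge J_g^*(-p)$.* Take a primal and a dual control on the same grid, regarded as functionals of the Brownian path. Drive the first by $w$. Drive the second by $w'$, defined successively on the intervals of the grid by $dw'=O_i\,dw$. Here $O_i$ is an orthogonal matrix, chosen measurably from the current controls so that
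$$
\langle u_i^{1/2},H'_iO_i\rangle=-\|u_i^{1/2}H'_i\|_1\le M(H'_i).
$$
By Lévy's theorem, $w'$ is a Brownian motion, so the dual cost is unchanged. The terminal states $x_1,p_1$ satisfy
$$
E\langle x_1,p_1\rangle\le\langle x,p\rangle+E\int_0^1M(H'_t)\,dt.
$$
Since $g(x_1)+g^*(-p_1)\ge-\langle x_1,p_1\rangle$, we obtain $J_g(x)+J'_g(p)\ge-\langle x,p\rangle$.

*The reverse inequality.* Let $g_R$ be the infimal convolution of $g$ with $R|\cdot|$. For $t\le1$, let $V(t,x)$ be the value for the cost $g_R$ and the horizon $1-t$. It is uniformly continuous, and convex in $x$. Dynamic programming gives
$$
V(t,x)\le EV(t+h,x+u^{1/2}w_h)\qquad(u\in U,\ t+h\le1).
$$
Fix $\delta\in(0,1)$. Regularize $V$ by convolution in $(t,x)$, using only earlier times, to get $\tilde V$ with $|\tilde V-V|\le\delta$. The function $\tilde V$ is convex in $x$ and satisfies the same inequality. Its derivatives of every positive order are bounded. With $a,a'$ as in (1.2), put
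$$
\varphi=(1-\delta)\tilde V+\delta(a|x|^2-a'-1).
$$
Then
$$
\varphi_t+\tfrac12G(D^2\varphi)\ge0,\qquad\varphi(1,\cdot)\le g,\qquad D^2\varphi\ge2\delta aI. \tag{2.4}
$$

Let $\chi(t,\cdot)=\varphi(t,\cdot)^*$. At conjugate points, $\chi_t=-\varphi_t$ and $D^2\chi=(D^2\varphi)^{-1}$. Both are bounded and Lipschitz. At $(t,p)$, put $P=D^2\chi(t,-p)^{-1}$ and $H'=Pu^{1/2}$, where $u$ is a measurable choice of a minimizer for $G(P)$. This feedback is bounded. By Proposition II-1(a),
$$
\chi_t+\tfrac12\operatorname{tr}(H'H'^TD^2\chi)+M(H')\le-\varphi_t-\tfrac12G(P)\le0.
$$
Freeze the feedback on the intervals of a grid of step $h$ and apply Itô's formula. Since $g^*\le\chi(1,\cdot)$, we get $J'_g(p)\le\chi(0,-p)+O(\sqrt h)$. Let $h\to0$.

Finally let $R\to\infty$ and $\delta\to0$. The terminal states in (2.2) have fourth moments bounded uniformly in the control. Hence $\varphi(0,\cdot)\to J_g$ pointwise, and locally uniformly by convexity. Since $J_g\ge g$, the maxima defining $\chi(0,-p)$ are eventually attained in a fixed ball. Thus $\chi(0,-p)\to J_g^*(-p)$. ∎

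### B. *Convex Models*

**Definition II-2.** A *convex model of ratio* $C\ge1$ for $U$ consists of a convex set $\mathscr Z$ in a real vector space, a convex function $\Psi:\mathscr Z\to R$, a probability space $\Omega'$, and an affine map $X:\mathscr Z\to L_2(\Omega';R^n)$, such that
$$
W(P)=\inf_{z\in\mathscr Z}\{\Psi(z)+E\langle PX(z),X(z)\rangle\}
$$
satisfies
$$
G(P)/C\le W(P)\le G(P)\qquad\text{for all }P>0. \tag{2.5}
$$

A comparison $c_1G\le W\le c_2G$ with $c_1>0$ reduces to (2.5), with $C=c_2/c_1$, on dividing $\Psi$ by $c_2$ and $X$ by $\sqrt{c_2}$. Letting $P\to0$ in (2.5) shows that $\Psi\ge0$.

**Example II-1.** Take any proper functional $\Phi_{l,L}$ of [3], in any dimension. Let $\mathscr Z$ be its effective domain, let $\Psi=\Phi_{l,L}$, and let $X$ be an affine image of the terminal state. Then $W(P)$ is the value after the terminal cost $\langle PX,X\rangle$ is added. Random coefficients, convex constraints, and martingales orthogonal to $w$ are thus all allowed in Definition II-2.

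In the presence of symmetry, such a model exists and is exact.

**Proposition II-3.** *Suppose that Assumption II-1 holds and that $OUO^T=U$ for every orthogonal $O$. Both conditions are automatic if $n=1$. Let $\Gamma$ be the convex hull of $\{u^{1/2}:u\in U\}$. Then the convex problem $dx=H\,dw$, $H\in\Gamma$, has value $J_g$ for every $g\in\mathscr G$.*

*Proof.* We first show that $\operatorname{tr}(HPH)\ge G(P)$ for $H\in\Gamma$ and $P>0$. We may take $P$ diagonal. By averaging over changes of sign of the coordinates, we may take a diagonal minimizer $u$ for $G(P)$.

For diagonal $u'\in U$, Proposition II-1(a) gives $\operatorname{tr}(u'^{1/2}Pu^{1/2})\ge G(P)$. The diagonal of a symmetric matrix is a convex combination of the permutations of its eigenvalues. The inequality therefore extends to every $u'\in U$. Consequently, for $H\in\Gamma$,
$$
G(P)\le\operatorname{tr}(HPu^{1/2})\le(\operatorname{tr}HPH)^{1/2}G(P)^{1/2}.
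$$

Itô's formula and (2.4) now show that the value of the convex problem is at least $\varphi(0,x)$, and so at least $J_g(x)$. The opposite inequality holds because $u^{1/2}\in\Gamma$ for $u\in U$. ∎

## 3. Construction of the Control Set

From now on $n=2$. For $s\in R$ and $\eta>0$, put
$$
P(s,\eta)=\begin{pmatrix}s^2+\eta&-s\\-s&1\end{pmatrix},\qquad
Q(s,\eta)=\eta P(s,\eta)^{-1}=\begin{pmatrix}1&s\\s&s^2+\eta\end{pmatrix}.
$$
Thus
$$
\langle P(s,\eta)x,x\rangle=(x_2-sx_1)^2+\eta x_1^2. \tag{3.1}
$$
Every $P>0$ is a positive multiple of exactly one $P(s,\eta)$. We identify a function $F(s,\eta)$ with the function of $P$, homogeneous of degree one, which takes this value at $P(s,\eta)$. It is concave in $P$ if and only if it is concave in $(s,v)$, where $v=s^2+\eta$.

Along a straight line in the variables $(s,v)$, we have $\ddot\eta=-2\dot s^2$. The function $\eta$ therefore has some concavity to spare. We will add to it many small terms which are inverse convex but not quite concave.

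### A. *The Elementary Terms*

Let $\Lambda\subset[0,1]$ be finite, with at least two points. A *gap* is a bounded component of $R\setminus\Lambda$. Its *core* is the open concentric interval of half its length. On the core of a gap of length $\ell$ and midpoint $s_0$, put
$$
D(s)=\ell^2/8-(s-s_0)^2.
$$
Elsewhere put $D(s)=\operatorname{dist}(s,\Lambda)^2$. Then $D$ is $C^1$ and piecewise quadratic, $D''=\pm2$, and $D'^2\le4D$. On the core just described, $D\ge\ell^2/16$.

Let $\beta>0$ be less than a quarter of the length of every gap. Define
$$
F(s,\eta)=\min_{|c|\le1}\big\{(\beta-c\sqrt{D(s)})^2+c^2\eta\big\}. \tag{3.2}
$$
The minimizer is $c=\min(1,\beta\sqrt D/(\eta+D))$. Directly from (3.2),
$$
0\le F\le\beta^2,\qquad F=\beta^2\ \text{ if }s\in\Lambda,\qquad F\le\eta\beta^2/D\ \text{ if }D\ge\beta^2. \tag{3.3}
$$

**Proposition III-1.** *$F$ is $C^1$ and has the following properties.*

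(a) *It is inverse convex.*

(b) *It is locally concave where $s$ lies outside the closed cores. Where $s$ lies in a core, along any straight line in $(s,v)$,*
$$
\ddot F\le(\beta^2/D)\,\dot s^2. \tag{3.4}
$$

(c) *Its gradient at $P(s,\eta)$ is positive semidefinite, with trace at most $2\beta^2+3\min(1,\beta^2/D(s))$.*

*Proof.* Outside the closed cores, $D(s)=(s-r)^2$ locally, for some $r\in\Lambda$. There $F$ coincides with the function (1.3) for
$$
\Gamma=\{(c,cr+\beta):|c|\le1\}.
$$
So it is $C^1$, locally concave and locally inverse convex there.

The open set $\{D>\beta^2\}$ contains the closed cores. On it, $F=\beta^2\eta/(\eta+D)$, which is $C^1$. For $\mu>0$ this gives
$$
F\big((\mu Q(s,\eta))^{-1}\big)=\frac{\beta^2}{\mu(\eta+D(s))}.
$$
The function $\eta+D=v+D(s)-s^2$ is positive and concave in $(s,v)$. The denominator is its homogeneous extension, and so is a positive concave function of the matrix $\mu Q(s,\eta)$. Its reciprocal is convex. Convexity being a local property, (a) follows.

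On a core, write $A=\eta+D$ and $f=\eta/A$. Then
$$
f_\eta=\frac D{A^2},\quad f_{\eta\eta}=-\frac{2D}{A^3},\quad
f_{s\eta}=\frac{D'(\eta-D)}{A^3},\quad
f_{ss}=-\frac{\eta D''}{A^2}+\frac{2\eta D'^2}{A^3}.
$$
Along a line,
$$
\ddot f=(f_{ss}-2f_\eta)\dot s^2+2f_{s\eta}\dot s\dot\eta+f_{\eta\eta}\dot\eta^2.
$$
Maximize in $\dot\eta$, and use $D''=-2$ and $D'^2\le4D$. We obtain
$$
\ddot f\le\Big(\frac{2\eta-2D}{A^2}+\frac{D'^2}{2DA}\Big)\dot s^2\le\frac{4\eta}{A^2}\,\dot s^2\le\frac{\dot s^2}D.
$$
This proves (b).

For (c), we may assume $D(s)>0$, by continuity. Let $u$ be the gradient at $P(s,\eta)$, and write $\operatorname{tr}(uP(s',\eta'))=q(s')+u_{11}\eta'$. The polynomial $q$ has leading coefficient $u_{11}$ and constant term $u_{22}$. Differentiation of (3.2), with Euler's identity and $|(\sqrt D)'|\le1$, gives
$$
u_{11}=c^2,\qquad q(s)=(\beta-c\sqrt D)^2,\qquad|q'(s)|\le2c(\beta-c\sqrt D).
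$$
Hence $q\ge0$ everywhere, and $u\ge0$. Since $\Lambda\subset[0,1]$, we have $|s|\le1+\sqrt{D(s)}$. Therefore
$$
u_{22}=q(0)\le(\beta-c\sqrt D+c|s|)^2\le(\beta+c)^2.
$$
As $c^2\le\min(1,\beta^2/D)$, (c) follows. ∎

### B. *The Pattern of Order $k$*

Fix $k\ge1$. Let $\mathscr I_j$ be the family of the $2^j$ closed intervals of length $3^{-j}$ in the construction of the triadic Cantor set. Let $\Lambda^k$ be the set of endpoints of the intervals of $\mathscr I_k$. Its shortest gaps have length $3^{-k}$. Put
$$
b_k=3^{-k}/6.
$$
For the function $D$ associated with $\Lambda^k$, we have $b_k^2/D<1/2$ on every core.

We select disjoint open intervals $\gamma$, called *sites*. Each has a *charge* $e_\gamma$ and a *weight* $m_\gamma$.

(i) For $I\in\mathscr I_j$, $0\le j<k$, the core of the middle third of $I$ is a site. Its charge is $144\,b_k^2\,9^j$ and its weight is $18^{-j}$.

(ii) The intervals $(-2,-1)$ and $(2,3)$ are sites. Each has charge $144\,b_k^2$ and weight $1$.

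These definitions give
$$
\frac{b_k^2}{D}\le e_\gamma\ \text{ on }\gamma,\qquad 4\cdot9^{-k}\le e_\gamma<\frac12,\qquad
\sum_\gamma m_\gamma e_\gamma=144\,b_k^2(k+2). \tag{3.5}
$$

The charges measure what a copy of the pattern costs in the construction. Their weighted sum is of order $kb_k^2$. We will see that the corresponding cost in a convex model is of order at least $k^2b_k^2$.

### C. *The Set $U$*

The charge $e(\alpha)$ of a finite word $\alpha$ in the sites of order $k$ is the sum of the charges of its letters. Call $\alpha$ a *node* if $e(\alpha)\le1/2$. Call $\lambda=\alpha\gamma$ a *leaf* if $\alpha$ is a node and $\lambda$ is not. The nodes and leaves form a finite tree $\mathscr T_k$, and every leaf satisfies
$$
1/2<e(\lambda)\le1. \tag{3.6}
$$
Let $N_k$ be the number of nodes, and put $\delta_k=2^{-k}/N_k$.

We assign an open interval $B_\alpha$ to each word of $\mathscr T_k$. The empty word receives $(2^{-k},2^{1-k})$. If $\alpha$ is a node and $B_\alpha$ has midpoint $s_\alpha$, put
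$$
\rho_\alpha=\sqrt{\delta_k}\,|B_\alpha|/8,\qquad\tau_\alpha(s)=s_\alpha+\rho_\alpha s,
$$
$$
\Lambda_\alpha=\tau_\alpha(\Lambda^k),\qquad\beta_\alpha=\rho_\alpha b_k,\qquad B_{\alpha\gamma}=\tau_\alpha(\gamma).
$$
The intervals $B_{\alpha\gamma}$ are disjoint and contained in $B_\alpha$. Let $D_\alpha$ and $F_\alpha$ be the functions associated with $(\Lambda_\alpha,\beta_\alpha)$. Outside $B_\alpha$, the distance to $\Lambda_\alpha$ is at least $|B_\alpha|/4$. From this and from scaling,
$$
\beta_\alpha^2\le\delta_k,\qquad\frac{\beta_\alpha^2}{D_\alpha}\le\delta_k\ \text{ outside }B_\alpha,\qquad
\frac{\beta_\alpha^2}{D_\alpha}\le e_\gamma\ \text{ on }B_{\alpha\gamma}. \tag{3.7}
$$

Summing over the nodes of all the trees $\mathscr T_k$, $k\ge1$, define
$$
G(s,\eta)=\eta+\operatorname{dist}(s,[-1,1])^2+\sum_\alpha F_\alpha(s,\eta). \tag{3.8}
$$
The series converges by (3.3) and (3.7), since $\sum_kN_k\delta_k=1$.

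**Theorem III-1.** *There is a compact convex set $U$ of positive semidefinite $2\times2$ matrices for which the function $G$ of (2.1) is given by (3.8). It satisfies Assumption II-1. For every $\eta>0$,*
$$
G(s,\eta)\le3\eta\quad\text{if $s\in B_\lambda$ for a leaf $\lambda$}, \tag{3.9}
$$
$$
G(r,\eta)\ge\beta_\alpha^2\quad\text{if $r\in\Lambda_\alpha$ for a node $\alpha$}. \tag{3.10}
$$

*Proof.* The first two terms of (3.8) form the function $G_\Gamma$ for $\Gamma=\{1\}\times[-1,1]$. So $G$ is inverse convex, by Proposition III-1(a).

Fix $s$. The nodes $\alpha$ with $s\in B_\alpha$, if there are any, form a chain $\alpha_0,\dots,\alpha_q$ issued from the root of one tree. By (3.7),
$$
\sum_{i<q}\frac{\beta_{\alpha_i}^2}{D_{\alpha_i}(s)}\le e(\alpha_q)\le\frac12,\qquad
\sum_{\alpha:\,s\notin B_\alpha}\frac{\beta_\alpha^2}{D_\alpha(s)}\le1. \tag{3.11}
$$

Consider a finite partial sum of (3.8), at a point where $s$ is not an endpoint of one of its cores. If $s$ is in no core, all the terms are locally concave. Otherwise $0<s<1$, and $G_\Gamma=\eta$ has second derivative $-2\dot s^2$ along a line.

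In the second case, only nodes of the chain can have a core containing $s$. By (3.4) and (3.11), those before $\alpha_q$ add at most $\dot s^2/2$ to the second derivative. The node $\alpha_q$ adds at most $\dot s^2/2$, since $\beta^2/D<1/2$ on its cores. All the remaining terms are locally concave.

The partial sum is thus locally concave except possibly on finitely many lines $s=\text{constant}$. Being $C^1$, it is concave. Hence $G$ is concave.

By (3.11), $\sum_\alpha\min(1,\beta_\alpha^2/D_\alpha(s))\le3$. Proposition III-1(c) then bounds the gradients of the partial sums uniformly. So $G$ is Lipschitz on the cone $P>0$, and its supergradients form a bounded set. Let $U$ be their closed convex hull.

By homogeneity, a supergradient $u$ at $P$ satisfies $\operatorname{tr}(uP)=G(P)$, and $\operatorname{tr}(uP')\ge G(P')>0$ for all $P'>0$. Thus $u\ge0$, and $G(P)=\min_{u\in U}\operatorname{tr}(uP)$.

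If $s\in B_\lambda$ for a leaf $\lambda$, (3.7) shows that each ratio $\beta_\alpha^2/D_\alpha(s)$ is at most $1$, and that their sum is at most $e(\lambda)+1\le2$. Now (3.3) gives (3.9). It also gives (3.10). ∎

## 4. Lower Bounds for Convex Models

We first compute the cost of one copy of the pattern.

**Proposition IV-1.** *Let $\theta>0$, and let $\zeta_r$, $r\in\Lambda^k$, be unit vectors in a real Hilbert space. For each site $\gamma$, let $\psi_\gamma$ be a convex combination of vectors $\psi$, each of which satisfies, for some $s\in\gamma$,*
$$
(s-r)\langle\psi,\zeta_r\rangle\ge\theta b_k\qquad\text{for all }r\in\Lambda^k. \tag{4.1}
$$
*Then, for every vector $\bar\psi$,*
$$
\sum_\gamma m_\gamma\|\psi_\gamma-\bar\psi\|^2\ge\frac{\theta^2k}{972}\sum_\gamma m_\gamma e_\gamma. \tag{4.2}
$$

*Proof.* Put $d_\gamma=\psi_\gamma-\bar\psi$. Index the left and right outer sites by $-$ and $+$, and the others by the corresponding intervals $I$. By (4.1), $\langle\psi_-,\zeta_r\rangle\le0\le\langle\psi_+,\zeta_r\rangle$. Therefore
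$$
-\|d_+\|\le\langle\bar\psi,\zeta_r\rangle\le\|d_-\|. \tag{4.3}
$$

For $I\in\mathscr I_j$, $j<k$, let $\Delta_I$ be the mean of the $\zeta_r$ in the left third of $I$, minus their mean in the right third. Choose $r$ uniformly in $\Lambda^k$, and reveal successively the intervals which contain it. The conditional means of $\zeta_r$ form a martingale with increments $\pm\Delta_I/2$. By orthogonality,
$$
\sum_{j<k}\sum_{I\in\mathscr I_j}2^{-j}\|\Delta_I\|^2\le4. \tag{4.4}
$$

The site of $I$ lies between its left and right thirds, and $|I|=3^{-j}$. So (4.1) gives $\langle\psi_I,\Delta_I\rangle\ge2\theta b_k3^j$. With (4.3), this yields
$$
2\theta b_k3^j\le\|d_I\|\,\|\Delta_I\|+\|d_-\|+\|d_+\|.
$$
Multiply by $6^{-j}$ and sum over $I$ and $j$. By (4.4) and two applications of the Cauchy–Schwarz inequality,
$$
2\theta b_kk\le2\Big(\sum_Im_I\|d_I\|^2\Big)^{1/2}+\tfrac32\|d_-\|+\tfrac32\|d_+\|
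\le3\Big(\sum_\gamma m_\gamma\|d_\gamma\|^2\Big)^{1/2}.
$$
The left side of (4.2) is thus at least $4\theta^2b_k^2k^2/9$. By (3.5), $\sum_\gamma m_\gamma e_\gamma\le432\,b_k^2k$, and (4.2) follows. ∎

**Theorem IV-1.** *Let $U$ be the set of Theorem III-1, and put $U_\varepsilon=U+\varepsilon I$ for $\varepsilon\ge0$.*

(a) *For every $\varepsilon\ge0$ and $g\in\mathscr G$, the value $J_g$ associated with $U_\varepsilon$ is convex, and $J'_g(p)=J_g^*(-p)$ for all $p$.*

(b) *$U$ has no convex model of any ratio, in the sense of Definition II-2.*

(c) *There is $c_0>0$ such that, for $0<\varepsilon<1/3$, every convex model for $U_\varepsilon$ has ratio*
$$
C\ge c_0\log\log(1/\varepsilon).
$$

*Proof.* The function (2.1) for $U_\varepsilon$ is $G_\varepsilon(P)=G(P)+\varepsilon\operatorname{tr}P$. It is inverse convex, so (a) follows from Proposition II-2.

Fix $k$. Let $\beta_*$ be the least $\beta_\alpha$ over the nodes of $\mathscr T_k$, and put
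$$
\eta=\eta_k=\frac{\beta_*^2}{100k}.
$$
We will prove that
$$
\text{for }0\le\varepsilon\le\eta_k,\text{ every convex model for }U_\varepsilon\text{ has ratio }C\ge k/60000. \tag{4.5}
$$
Take such a model. We may suppose $C\le k$. Write $X=(X_1,X_2)$. Norms and scalar products below are those of $L_2(\Omega';R)$.

For each leaf $\lambda$ of $\mathscr T_k$, let $s_\lambda$ be the midpoint of $B_\lambda$. Since $\operatorname{tr}P(s_\lambda,\eta)\le3$, (3.9) gives $G_\varepsilon(s_\lambda,\eta)\le6\eta$. By (2.5) and (3.1), there is $z_\lambda\in\mathscr Z$ with
$$
\Psi(z_\lambda)+\|X_2(z_\lambda)-s_\lambda X_1(z_\lambda)\|^2+\eta\|X_1(z_\lambda)\|^2\le7\eta. \tag{4.6}
$$
Put $\psi_\lambda=X_1(z_\lambda)$. Since $\Psi\ge0$,
$$
\|\psi_\lambda\|^2\le7. \tag{4.7}
$$

Let $\alpha$ be a node of $\mathscr T_k$ and let $r\in\Lambda_\alpha$. Our choice of $\eta$ gives $7\eta\le0.07\,\beta_\alpha^2/C$. For $z$ in the convex hull of the $z_\lambda$, convexity and (4.6) give $\Psi(z)+\eta\|X_1(z)\|^2\le7\eta$. The lower bound in (2.5), with (3.10), then yields
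$$
\|X_2(z)-rX_1(z)\|^2\ge\beta_\alpha^2/C-7\eta\ge0.93\,\beta_\alpha^2/C.
$$
These vectors form a compact convex set. Let $\zeta_r$ be the unit vector in the direction of its element of least norm. Then, for every leaf $\lambda$,
$$
\langle X_2(z_\lambda)-rX_1(z_\lambda),\zeta_r\rangle\ge0.9\,\beta_\alpha/\sqrt C.
$$
On the other hand, (4.6) gives $\|X_2(z_\lambda)-s_\lambda X_1(z_\lambda)\|\le0.3\,\beta_\alpha/\sqrt C$. By subtraction,
$$
(s_\lambda-r)\langle\psi_\lambda,\zeta_r\rangle\ge\theta\beta_\alpha,\qquad\theta=\frac1{2\sqrt C}. \tag{4.8}
$$

Now draw letters independently, with probabilities $\pi_\gamma$ proportional to $m_\gamma$, until the word is a leaf $\lambda$. Let $\pi(\alpha)$ be the probability of passing through $\alpha$. Let $\psi_\alpha$ be the conditional mean of $\psi_\lambda$ given this event.

If $\lambda$ begins with $\alpha\gamma$, then $s_\lambda\in\tau_\alpha(\gamma)$. After the change of variable $\tau_\alpha^{-1}$, (4.8) becomes (4.1). Proposition IV-1 therefore applies at each node $\alpha$, to the vectors $\psi_{\alpha\gamma}$ and to $\bar\psi=\psi_\alpha$. By the orthogonality of martingale increments and (3.6),
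$$
\begin{aligned}
E\|\psi_\lambda\|^2&\ge\sum_{\alpha\text{ node}}\pi(\alpha)\sum_\gamma\pi_\gamma\|\psi_{\alpha\gamma}-\psi_\alpha\|^2\\
&\ge\frac{\theta^2k}{972}\sum_{\alpha\text{ node}}\pi(\alpha)\sum_\gamma\pi_\gamma e_\gamma
=\frac{\theta^2k}{972}\,E\,e(\lambda)\ge\frac k{7776\,C}.
\end{aligned}
$$
Comparison with (4.7) proves (4.5). Taking $\varepsilon=0$ and letting $k\to\infty$ proves (b).

It remains to estimate $\eta_k$. By (3.5), a node has at most $9^k/8$ letters. There are $2^k+1\le3^k$ sites, so $N_k\le3^{k9^k}$. Every site has length at least $3^{-k}/2$. Consequently
$$
\beta_*\ge2^{-k}\big(\sqrt{\delta_k}\,3^{-k}/48\big)^{9^k}.
$$
It follows that $\log\log(1/\eta_k)\le c_1k$ for an absolute constant $c_1$.

Given $\varepsilon$, let $k$ be the integer part of $c_1^{-1}\log\log(1/\varepsilon)$. If $k\ge1$, then $\varepsilon\le\eta_k$ and (4.5) applies. If $k=0$, we use $C\ge1$. In both cases (c) holds with $c_0=1/(120000\,c_1)$. ∎

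**Corollary.** *Let $m\ge2$, and let $\Sigma$ be any set of $2\times m$ matrices with $\{\sigma\sigma^T:\sigma\in\Sigma\}=U$. Let $\Gamma$ be its closed convex hull. Then*
$$
\inf_{P>0}\ \frac{\min_{H\in\Gamma}\operatorname{tr}(H^TPH)}{G(P)}=0.
$$

*Proof.* The numerator is at most $G(P)$. It equals $W(P)$ for $\mathscr Z=\Gamma$, $\Psi=0$ and $X(H)=H\xi$, where $\xi$ is a standard Gaussian vector in $R^m$. A positive infimum would contradict Theorem IV-1(b). ∎

The dual integrand of [3] is the same for the constraints $H\in\Sigma$ and $H\in\Gamma$. The lower bound furnished by [3, Proposition IV-1] is therefore at most the numerator above. For every fixed choice of square roots, it misses the true value by an unbounded factor as $P$ varies, whereas the dual (2.3) is exact.

*Remark.* Theorem IV-1 concerns convexity in the trajectories on a fixed probability space, which is the convexity used in [3]. It does not exclude formulations whose unknown is the law of the process, or models chosen separately for each terminal cost. We have not determined whether the order $\log\log(1/\varepsilon)$ in (c) is optimal.
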